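# One odor, many crossings: How far echoes can align two sparsely connected olfactory cortices

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Qin, Murthy and Tu showed that sparse Hebbian connections between two olfactory cortices align the responses evoked through the two nostrils. Their theory assumes weak coupling, so that a signal crosses the midline once. Here we ask how much alignment the same synapses support when the signal echoes back and forth. We consider large cortices with independent random wiring, uncorrelated training inputs and no connections within a cortex. Let $\kappa$ be the number of crossing synapses per neuron divided by an effective number of glomeruli. The single-crossing alignment is $\sin\theta$, where $\tan\theta=\sqrt\kappa$. For weak test odors, we find the alignment exactly at every stable coupling strength. Its supremum is $\sin2\theta$ for $\kappa<1$ and $1$ for $\kappa\ge1$, and all angles between odors are preserved. We then prove that this value is a ceiling, at any fixed time and in the further limit of many glomeruli. It holds at every odor strength, for all bounded, continuous, odd neuron models with memory, and for a broad class of pairwise learning rules. We also determine the exact optimum for each number of crossings. With many glomeruli, echoes let Hebbian weights reach a given alignment with up to four times fewer synapses than single-crossing weights trained by gradient descent.

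## I. Introduction

An animal should recognize an odor whichever nostril it enters. Each olfactory bulb projects only to the cortex on its own side, through apparently random connections. Even so, cortical neurons in mice have correlated tuning to ipsilateral and contralateral odors [1].

Liu et al. [2] explained this bilateral alignment by Hebbian learning of sparse inter-hemispheric connections. With $m$ glomeruli, feedforward density $\rho_W$ and $K$ crossing synapses per neuron, they obtained an alignment of about $[K/(K+m+3/\rho_W)]^{1/2}$. This approaches one only as $K\to\infty$. They also found that stochastic gradient descent (SGD) needs somewhat fewer synapses.

Their circuit is a loop, but their calculation keeps a single passage through it. This is accurate for their parameters, where the contralateral response is several hundred times weaker than the ipsilateral one. If the two responses are comparable, activity returns to the stimulated side and crosses again. Each crossing adds wiring noise, so the echo could help or harm. What is the best alignment that a given Hebbian commissure can produce?

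Several ingredients of this problem are known. Reverberation between two Hebbian layers underlies bidirectional associative memory [3]. Mean-field theories exist for diluted asymmetric networks [4] and for low-rank networks with random components [5,6]. Sparsifying a low-rank matrix produces a disk of eigenvalues and possibly outliers [7]. For bounded entries, Bordenave, Coste and Nadakuditi [8] proved that informative outliers exist above a Kesten–Stigum threshold [9], and computed their eigenvector overlaps. Our threshold is that same quantity.

Optimal neuronal dynamics have also been studied for recovering a fixed pattern [10,11]. Those results do not bound bilateral alignment, which compares two responses of one network. Two responses can agree by making the same errors, and this is how the echo helps.

After describing the model, we present three findings. 1) For weak odors, echoes can double the alignment angle, so that alignment approaches one at a finite number of synapses per neuron. 2) With many glomeruli, nonlinear neurons and other pairwise rules from the classes defined below do no better, for any number of crossings. 3) With many glomeruli, Hebbian weights with echoes need fewer synapses than single-crossing SGD, and Hebb's rule learns such weights from strong odors. Technical proofs are in the appendices.

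## II. Model setup

We use the network of [2]. Each side has $m$ glomeruli and $n$ cortical neurons. The entries of the feedforward matrices $W_A,W_B$ are independent. Each is standard Gaussian with probability $\rho_W$ and zero otherwise. Let $w_i\in\mathbb R^m$ be the row of neuron $i$ divided by $\sqrt{\rho_W}$. Then

$$
\mathbb E\,ww^\top=I,\qquad \mathbb E\,|w|^2ww^\top=DI,\qquad D:=m-1+3/\rho_W. \tag{1}
$$

Each ordered pair of neurons on opposite sides is connected independently with probability $\rho_G=K/n$. We collect both directions in a $2n\times2n$ mask $\hat G$ and weight matrix $G$. In units of the neuronal time constant, the rates obey

$$
\dot r=-r+\tanh(b+Gr),\qquad r(0)=0. \tag{2}
$$

For an odor $x$ with direction $\hat x$, the bulb input is $b_i=\epsilon\,w_i\cdot\hat x$ on a stimulated side and zero otherwise. Here $\epsilon=\sqrt{\rho_W}|x|$ is the odor strength. Let $r^{\rm ip}$ and $r^{\rm ct}$ be the responses of side B to stimulation of B and of A. The Bilateral Alignment Level (BAL) is $a=\cos(r^{\rm ip},r^{\rm ct})$, and the amplitude ratio is $Q=|r^{\rm ct}|/|r^{\rm ip}|$.

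During training, odors $x\sim\mathcal N(0,\gamma^2I)$ reach both sides. The averaged Hebbian rule is

$$
\dot G=\eta\,(\mathbb E_x\,rr^\top-\beta G)\odot\hat G, \tag{3}
$$

where $r$ is a steady state of Eq. (2). With weak odors and negligible feedback during training, the learned weights are [2]

$$
G_{ij}=\frac sK\,(w_i\cdot w_j)\,\hat G_{ij}, \tag{4}
$$

with gain $s=K\rho_W\gamma^2/\beta$. The main example in [2] has $s\approx10^{-3}$.

We treat $s>0$ as a free parameter. A large gain is consistent with Eq. (4) if transmission is suppressed during learning, as acetylcholine does for intrinsic fibers in piriform cortex [12]. Section III C gives a second route that needs no gating.

Finally, define

$$
\kappa=\frac KD,\qquad \theta=\arctan\sqrt\kappa,\qquad a^\dagger=\sin\theta .
$$

Thus $a^\dagger$ is the single-crossing BAL of [2], with $m-1$ in place of their approximation $m$. All limits $n\to\infty$ are in probability, at fixed $m$ and $K$.

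## III. Results

### A. Echoes double the alignment angle: a threshold for perfect alignment

**Theorem 1.** *Fix $m,\rho_W,K,s$ and use the weights (4). Let $n\to\infty$, then $\epsilon\to0$, then $t\to\infty$. The mean square responses, divided by $\epsilon^2$, stay bounded if and only if $s^2<\min(1,\kappa)$. In that range, for every odor direction,*

$$
a=\frac{\kappa+s^2}{\sqrt{(\kappa+1)(\kappa+s^4)}}=\sin\!\Big(\theta+\arctan\frac{s^2}{\sqrt\kappa}\Big),
\qquad Q^2=\frac{s^2(\kappa+1)}{\kappa+s^4}. \tag{5}
$$

*For two odors $x,x'$, the two ipsilateral responses have cosine $\cos(x,x')$, as do the two contralateral responses. The ipsilateral response to one and the contralateral response to the other have cosine $a\cos(x,x')$.*

The BAL therefore increases with the gain, from $a^\dagger$ to the supremum

$$
\boxed{\;a_{\max}(\kappa)=\begin{cases}\sin2\theta=\dfrac{2\sqrt\kappa}{1+\kappa},&\kappa<1,\\[2mm] 1,&\kappa\ge1.\end{cases}\;} \tag{6}
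$$

Alignment can approach one exactly when $K\ge m-1+3/\rho_W$. At this threshold a single crossing gives only $1/\sqrt2$. The last part of the theorem shows that the improvement does not come from merging different odors.

*Proof.* Appendix A shows that population averages converge to expectations on a random tree. The root carries a vector $w$ and has a Poisson($K$) number of presynaptic children. Each child is the root of an independent copy of the tree.

For a function $f$ of the tree, let $\mathcal Gf=\sum_jG_{0j}f_j$, where $f_j$ is its value on the subtree of child $j$. Write $\langle f,g\rangle=\mathbb Efg$ and $h=w\cdot\hat x$. The ipsilateral and contralateral rates $p,c$ of the root solve

$$
\dot p=-p+\tanh(\epsilon h+\mathcal Gc),\qquad \dot c=-c+\tanh(\mathcal Gp). \tag{7}
$$

As $\epsilon\to0$, the same appendix gives the $L^2$ limits

$$
\frac p\epsilon\to\sum_{k\text{ even}}\pi_k(t)\,\mathcal G^kh,\qquad
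\frac c\epsilon\to\sum_{k\text{ odd}}\pi_k(t)\,\mathcal G^kh, \tag{8}
$$

where $\pi_k(t)=\int_0^te^{-u}u^k\,du/k!$ increases to $1$. The $k$th term has crossed the midline $k$ times.

Put $M_k=s^{-k}\mathcal G^kw\in\mathbb R^m$ and $V_k=\sum_{j=0}^k\kappa^{-j}$. We claim that

$$
\mathbb E[M_k\mid w]=w,\qquad \mathbb E[M_k\cdot M_l\mid w]=V_{\min(k,l)}|w|^2 .
$$

The first identity follows by induction from Eq. (1). It gives the second when $k=0$ or $l=0$. The covariance formula for a Poisson sum gives the induction step:

$$
\mathbb E[M_{k+1}\cdot M_{l+1}\mid w]=|w|^2+\frac{V_{\min(k,l)}}K\,\mathbb E_{w'}\big[(w\cdot w')^2|w'|^2\big]=\Big(1+\frac{V_{\min(k,l)}}\kappa\Big)|w|^2 .
$$

The tree is invariant under signed permutations of the $m$ coordinates, so

$$
\mathbb E\,M_kM_l^\top=V_{\min(k,l)}\,I. \tag{9}
$$

Let $\xi_0=h$ and $\xi_k=(M_k-M_{k-1})\cdot\hat x$. Then

$$
\mathcal G^kh=s^k(\xi_0+\dots+\xi_k),\qquad \langle\xi_j,\xi_k\rangle=\kappa^{-k}\delta_{jk}. \tag{10}
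$$

If $s^2\ge\min(1,\kappa)$, the vectors $\mathcal G^kh$ have norms at least one and positive inner products. Both sums in Eq. (8) then diverge as $t\to\infty$.

Otherwise the sums converge. After multiplication by $1-s^2$, their limits are

$$
\xi_0+s^2(\xi_1+\xi_2)+s^4(\xi_3+\xi_4)+\cdots,\qquad
s(\xi_0+\xi_1)+s^3(\xi_2+\xi_3)+\cdots. \tag{11}
$$

In the plane of $\xi_{2k}$ and $\xi_{2k+1}$, these have orthonormal coordinates

$$
(s^2/\kappa)^k\,(1,\;s^2/\sqrt\kappa)\qquad\text{and}\qquad s\,(s^2/\kappa)^k\,(1,\;1/\sqrt\kappa).
$$

Every plane has the same angle and the same ratio of lengths, which gives Eq. (5). By Eq. (9), using two odors multiplies each inner product by $\hat x\cdot\hat x'$. ∎

Equation (11) shows the mechanism. After one crossing, the wiring noise $\xi_1$ appears only in the contralateral response. An echo returns through the same synapses and places that same noise in the ipsilateral response.

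Theorem 1 lets the network grow before time does. The next result shows that Eq. (5) also describes true steady states of finite networks. Its proof is in Appendix B.

**Theorem 2.** *Fix $\rho_W,\kappa$, a gain with $s^2<\min(1,\kappa)$, and $\delta>0$. Use the weights (4) with $K=\kappa D$. For all large $m$, and all $n$ large enough given $m$, the following holds with probability at least $1-\delta$. The spectral radius of $G$ is below one, and the steady-state BAL of the linearized network is within $\delta$ of Eq. (5) for all odors simultaneously.*

### B. Nonlinear neurons and other pairwise rules do no better: the exact optimum for each number of crossings

Equation (6) came from linear responses at a stable gain. One might hope to exceed it with saturation, adaptation, unstable transients or a different plasticity rule. We now allow all of these.

A **neuron model** is a sequence of bounded continuous functions $\Phi_t$, each odd under a simultaneous sign change of its arguments. Every neuron updates by

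$$
r_i(t)=\Phi_t\big(b_i,y_i(0),\dots,y_i(t-1)\big),\qquad y(t)=Gr(t).
$$

Thus $r(L)$ is the response after $L$ crossings. Oddness treats rates as deviations from baseline, as in [2]. Without some such condition, a constant response would have $a=1$.

A **pairwise rule** has weights $G_{ij}=K^{-1/2}\Psi_m(w_i,w_j)\hat G_{ij}$, subject to three conditions:

- $\Psi_m(w,w')$ depends only on $|w|$, $|w'|$ and $w\cdot w'$, and is odd in the last. These three numbers determine the joint statistics of the two neurons' training inputs.
- $|\Psi_m(w,w')|\le C_m(1+|w|)(1+|w'|)$ for some constant $C_m$.
- With $\zeta=w\cdot w'/\sqrt m$, we have $\Psi_m-\psi(\zeta)\to0$ in $L^4$. Here $\psi$ is a fixed odd function with at most linear growth and finitely many discontinuities.

For a standard Gaussian $N$, put $\psi_1=\mathbb EN\psi(N)$ and $\sigma^2=\mathbb E\psi(N)^2$, and assume $\psi_1>0$. The *efficiency* of the rule is $\omega=\psi_1^2/\sigma^2\le1$, a factor familiar from nonlinear synapses in Hopfield networks [13]. The weights (4) have $\omega=1$. Binary synapses, $\psi=\operatorname{sign}$, have $\omega=2/\pi$.

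Let $A_L(\kappa)$ be the largest eigenvalue of the symmetric tridiagonal matrix $H$, indexed by $0,\dots,L$, with zero diagonal and

$$
H_{01}=\sqrt{\frac\kappa{1+\kappa}},\qquad H_{12}=\dots=H_{L-1,L}=\frac{\sqrt\kappa}{1+\kappa}. \tag{12}
$$

**Theorem 3.** *Fix $\rho_W,\kappa,\epsilon$ and a pairwise rule of efficiency $\omega$. Let $n\to\infty$ and then $m\to\infty$, with $K=\kappa D$, along odors with $\max_k|\hat x_k|\to0$. Consider the limiting BAL whenever both limiting responses are nonzero.*

1. *For each $L\ge1$, its supremum over all neuron models after $L$ crossings is $A_L(\omega\kappa)$. Clipped linear neurons approach this value.*
2. *$A_L(\kappa)$ is nondecreasing in $\kappa$ and $L$, with $A_1=a^\dagger$ and $\lim_LA_L=a_{\max}$.*
3. *Under Eq. (2), the limiting BAL is at most $a_{\max}(\omega\kappa)$ at every time and odor strength. If $s:=\psi_1\sqrt\kappa$ satisfies $s^2<\min(1,\omega\kappa)$, letting $\epsilon\to0$ and then $t\to\infty$ gives Eq. (5) with $\omega\kappa$ in place of $\kappa$.*

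Gaussian odors satisfy the condition on $\hat x$ with high probability. The theorem says that Hebbian weights and linear neurons are optimal in these classes, for every number of crossings.

It also gives an exact tradeoff between response time and alignment:

$$
A_L(1)=\cos\frac\pi{2L+2},\qquad A_L(\kappa)\sim2\sqrt\kappa\,\cos\frac\pi{L+2}\quad(\kappa\to0). \tag{13}
$$

In the sparse regime, two crossings halve the required number of synapses, and four crossings divide it by three. No number of crossings divides it by more than four.

*Proof.* Let $h,g_1,g_2,\dots$ be independent standard Gaussians, and let $L^2$ be the space of their square-integrable functions. Fix a linear isometry $Z$ from $L^2$ into the closed span of the $g_k$. Appendix C shows that, as $m\to\infty$, the tree operator can be replaced by

$$
\mathcal Gf=s\langle h,f\rangle h+\sigma Zf,\qquad s=\psi_1\sqrt\kappa. \tag{14}
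$$

Put $\tilde\kappa=s^2/\sigma^2=\omega\kappa$ and $A=A_L(\tilde\kappa)$. The vectors $Z^kh$ are orthonormal, because the range of $Z$ is orthogonal to $h$. Hence Eq. (10) holds with $\xi_k=\tilde\kappa^{-k/2}Z^kh$ and with $\tilde\kappa$ in place of $\kappa$.

*Attaining the bound.* Let $e_0=h$, and for $k\ge1$ let $e_k$ be the unit vector along $\xi_{k-1}+\xi_k$. Their Gram matrix is $I+H$. For the positive top eigenvector $v$ of $H$, set

$$
p=\sum_{k\text{ even}}v_ke_k,\qquad c=\sum_{k\text{ odd}}v_ke_k .
$$

The eigenvalue equation gives $\langle p,c\rangle=A\|p\|^2=A\|c\|^2$. So $\cos(p,c)=A$, and in particular $A\le1$.

By Eq. (10), $e_1$ is a multiple of $\mathcal Gh$, and for $k\ge2$ the vector $e_k$ is a combination of $\mathcal G^kh$ and $\mathcal G^{k-2}h$. Therefore $p$ and $c$ are the even and odd parts of some $\sum_{k\le L}\lambda_k\mathcal G^kh$. The linear neuron

$$
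r(0)=\lambda_Lb,\qquad r(t)=\lambda_{L-t}b+y(t-1)
$$

produces them at time $L$, up to the factor $\epsilon$. Clipping the rates at $\pm B$ gives a neuron model. Since $\mathcal G$ is bounded, its responses converge to the linear ones as $B\to\infty$.

*The upper bound.* We use Gebelein's inequality [14] in a form that keeps track of the direction $h$.

**Lemma.** *Let $E,F$ be finite-dimensional spaces of centered, jointly Gaussian variables, with $h\in E$ and $\|h\|=1$. Let $A,\mu\in[0,1]$. Suppose that*

$$
|\langle f,g\rangle|\le A\,\big(\|f\|^2-\mu\langle f,h\rangle^2\big)^{1/2}\,\|g\| \tag{15}
$$

*for all $f\in E$ and $g\in F$. Then it also holds when $f$ and $g$ are arbitrary centered square-integrable functions of $E$ and $F$, respectively.*

To prove the lemma, expand $f=\sum_{k\ge1}f_k$ and $g=\sum_{k\ge1}g_k$ by Hermite degree. Different degrees are orthogonal. The projection from $E$ to $F$ has norm at most $A$, and conditional expectation acts on degree $k$ as its $k$th tensor power. Hence $|\langle f_k,g_k\rangle|\le A^k\|f_k\|\|g_k\|$. Use this for $k\ge2$ and the hypothesis for $k=1$. Since $\langle f,h\rangle=\langle f_1,h\rangle$, the Cauchy–Schwarz inequality proves the lemma.

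Appendix D constructs numbers $1=\mu_0\ge\dots\ge\mu_L=0$ with

$$
A^2(1-\mu_{t+1})(\tilde\kappa+\mu_t)=\tilde\kappa. \tag{16}
$$

For an arbitrary neuron model, let $E_t$ be spanned by $h$ and the inputs $\mathcal Gc(t')$ with $t'<t$. Let $F_t$ be spanned by the inputs $\mathcal Gp(t')$ with $t'<t$. By Eq. (14), these spaces are jointly Gaussian. The rates $p(t)$ and $c(t)$ are functions of $E_t$ and $F_t$, and they are centered because $\Phi_t$ is odd.

We prove by induction that Eq. (15) holds on $E_t\times F_t$ with $\mu=\mu_t$. The case $t=0$ is trivial, since $F_0=\{0\}$.

Write $f_h=\langle f,h\rangle$. Any $u\in E_{t+1}$ and $u'\in F_{t+1}$ have the form

$$
u=u_hh+Zg,\qquad u'=\sqrt{\tilde\kappa}\,f_hh+Zf,
$$

where $f$ is a combination of $p(0),\dots,p(t)$ and $g$ is a combination of $c(0),\dots,c(t)$. The induction hypothesis and the lemma, followed by Eq. (16) and Cauchy–Schwarz, give

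$$
\begin{aligned}
|\langle u,u'\rangle|&\le\sqrt{\tilde\kappa}\,|u_hf_h|+A\|g\|\big(\|f\|^2-\mu_tf_h^2\big)^{1/2}\\
&\le A\big[(1-\mu_{t+1})u_h^2+\|g\|^2\big]^{1/2}\big[(\tilde\kappa+\mu_t)f_h^2+\|f\|^2-\mu_tf_h^2\big]^{1/2}\\
&=A\big(\|u\|^2-\mu_{t+1}u_h^2\big)^{1/2}\,\|u'\|.
\end{aligned}
$$

This completes the induction. The lemma at $t=L$ now gives $|\cos(p(L),c(L))|\le A$, which proves part 1.

Part 2 is proved in Appendix D. For part 3, the Euler schemes for Eq. (2) are neuron models, and they converge in $L^2$. So the bound passes to continuous time.

Finally, $\tanh(\epsilon f)/\epsilon\to f$ in $L^2$ for each $f$. Since $\mathcal G$ is bounded, Gronwall's inequality gives Eq. (8). The calculation following Eq. (10) then applies unchanged. ∎

### C. Local vs global learning: echoes reverse the advantage of SGD

The SGD loss in [2] compares $W_Bx$ with a multiple of $G_{BA}W_Ax$. At its minimum, neuron $i$ receives a multiple of $(P_iw_i)\cdot x$ from the other side. Here $P_i$ projects onto the span of its presynaptic vectors $w_j$.

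Since $P$ is independent of $w$, both $\mathbb E\,w(Pw)^\top$ and $\mathbb E\,(Pw)(Pw)^\top$ equal $\mathbb EP$. By symmetry, $\mathbb EP=(\mathbb E\operatorname{rank}P/m)\,I$. As $n\to\infty$, the squared BAL of the SGD optimum is therefore $\mathbb E\operatorname{rank}P/m\le K/m$.

The table compares the synapses per neuron needed for a target BAL $a^\star$. The last row is the infimum obtained by inverting Eq. (6). The numbers evaluate the limiting formulas at the mouse parameters of [2], namely $m=3700$ and $\rho_W=0.1$.

| | Required $K$ | $a^\star=0.31$ | $a^\star=0.9$ |
|---|---|---|---|
| Hebb, one crossing | $Da^{\star2}/(1-a^{\star2})$ | 396 | 15,900 |
| SGD, one crossing | at least $ma^{\star2}$ | at least 355 | at least 2,997 |
| Hebb, with echoes | $Da^{\star2}/\big(1+\sqrt{1-a^{\star2}}\big)^2$ | 94 | 1,465 |

For every $a^\star<1$, the last row is the smallest once $m$ is large. The inverse scaling $\rho_G^\star\propto1/n$ of [2] survives, but its prefactor now stays finite as $a^\star\to1$.

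The unmodified rule (3) can learn weights of any gain, provided that the training odors saturate the neurons.

**Proposition 4.** *Fix a finite network and remove the synapses of any neuron with $w_i=0$. Under Eq. (3), as the training time and then $\gamma$ tend to infinity,*

$$
G_{ij}\to\frac2{\pi\beta}\arcsin\big(\cos(w_i,w_j)\big)\,\hat G_{ij}. \tag{17}
$$

*For $\beta=2K/(\pi ms)$, these weights form a pairwise rule with gain $s$ and efficiency one.*

*Proof.* Rates lie in $[-1,1]$, so $|G_{ij}|\le\max(|G_{ij}(0)|,1/\beta)$ throughout training. The feedback is thus bounded independently of $\gamma$. Consequently $r_i-\operatorname{sign}(w_i\cdot x)\to0$ in probability, uniformly over these weights and their steady states.

Two centered jointly Gaussian variables with correlation $\varrho$ have sign correlation $(2/\pi)\arcsin\varrho$. So Eq. (3) is a linear relaxation to the weights (17), with a uniformly vanishing error.

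For the stated $\beta$, we have $\Psi_m=s\sqrt{m/K}\,\sqrt m\arcsin\cos(w,w')$. Its difference from $s\zeta/\sqrt\kappa$ tends to zero in probability. When $|w|^2,|w'|^2\ge m/2$, it is bounded by a constant times $|\zeta|$, and all moments of $\zeta$ are bounded. The remaining event has exponentially small probability, and $\Psi_m=O(\sqrt m)$ there. The convergence therefore holds in $L^4$. ∎

By Theorem 3, a network with many glomeruli that is trained on saturating odors and tested on weak ones obeys Eq. (5).

## IV. Discussion

We have determined how much alignment sparse Hebbian connections can support when activity crosses the midline repeatedly. Below a threshold of about one crossing synapse per neuron for each glomerulus, the echo at best doubles the alignment angle. Above it, alignment can approach one. With many glomeruli, these limits hold for every neuron model and pairwise rule of Section III B.

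The weak-odor theory makes two predictions. First, the gain can be eliminated from Eq. (5):

$$
a=\sin\!\Big(\theta+\tfrac12\arcsin\big(Q^2\sin2\theta\big)\Big).
$$

This links alignment, relative response amplitude and synapse count with no free parameter. Since $Q\to1$ at the edge of stability, the echo matters whenever the two responses have similar size.

Second, silencing the opposite cortex should change *ipsilateral* tuning. By Eq. (11), the squared cosine between the intact and silenced responses is $(1-s^4/\kappa^2)/(1+s^4/\kappa)$. The change should leave the angles between odors intact.

The analysis has several limitations. The limits are taken in the stated order, and we give neither convergence rates nor simulations. Theorem 2 covers the weights (4) only. Theorem 3 concerns times that do not grow with network size. Our comparison with SGD uses the single-crossing loss of [2], so it does not bound weights optimized globally through the loop.

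We have also not solved learning with strong feedback and unsaturated training odors. In that regime the echo changes the correlations being learned. Whether Hebb's rule can then approach the ceiling is an open question.

# Supplementary materials

## Appendix A: Reduction of the neural dynamics to a tree

The reduction follows the idea of [4]. Fix $m$ and $K$. All weights considered satisfy $|G_{ij}|\le C(1+|w_i|)(1+|w_j|)$.

Explore the presynaptic partners of two given neurons to depth $R$. The in-degrees are Binomial$(n,K/n)$, and some vertex is met twice with probability $O(1/n)$. The two neighborhoods therefore converge in total variation to independent Poisson trees. By Chebyshev's inequality, population averages of bounded functions of these neighborhoods converge to tree expectations. This covers all discrete neuron models.

For Eq. (2), let $|\mathcal G|$ be the tree operator with weights $|G_{ij}|$. By the second moment of a Poisson sum, it is bounded for the norm $\|(1+|w|)f\|$. Hence $\||\mathcal G|^k(1+|w|)\|$ grows at most exponentially in $k$.

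Two solutions with the same bulb input satisfy

$$
|\delta r_i(t)|\le\int_0^t\sum_j|G_{ij}|\,|\delta r_j(u)|\,du .
$$

Rates lie in $[-1,1]$, so setting those at depth $R$ to zero changes the root by at most $(t^R/R!)\,|\mathcal G|^R1$. This tends to zero in $L^2$ as $R\to\infty$. The estimate defines the solution on the infinite tree and proves convergence of the population averages. Stimulating the even depths gives $p$ and stimulating the odd depths gives $c$, which is Eq. (7).

Using $|\tanh u|\le|u|$ in the same way bounds $|p|/\epsilon$ and $|c|/\epsilon$ by

$$
\sum_{k\ge0}\frac{t^{k+1}}{(k+1)!}\,|\mathcal G|^k|h|\in L^2 .
$$

The tail $k\ge R$ bounds the rescaled truncation error, uniformly in $\epsilon$. On a truncated tree, the rescaled solution tends to the linear one as $\epsilon\to0$. Dominated convergence gives Eq. (8).

## Appendix B: Stability and steady states of the finite network

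We prove Theorem 2 by the characteristic polynomial method of [15], used for sparse matrices in [16,17]. A direct proof is needed because our weights are unbounded.

Let $U=\operatorname{diag}(W_A,W_B)/\sqrt{\rho_W}$ and $\Lambda=s\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Write

$$
G=U\Lambda U^\top/n+X .
$$

Given $U$, the entries of $X$ are independent and centered. Their variances are at most $S_{ij}$, where $S_{ij}=s^2(w_i\cdot w_j)^2/(Kn)$ for neurons on opposite sides and $S_{ij}=0$ otherwise.

Put $\nu=s^2/\kappa$. Choose $1<R_3<R_2<R_1<R$ with $R^2\nu<1$ and $Rs<1$.

### 1. The variance matrix

The matrix $S$ is symmetric and has rank at most $2m^2$. By the law of large numbers, its nonzero eigenvalues converge to $\pm s^2/K$ times those of the map

$$
C\mapsto\mathbb E[(w^\top Cw)ww^\top]=(\operatorname{Tr}C)I+2C+(3/\rho_W-3)\operatorname{diag}C
$$

on symmetric matrices. This map has the eigenvalue $D$ once. Its other eigenvalues, fewer than $m^2$ in number, lie in $[0,3/\rho_W]$.

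It follows that $\|S\|\to\nu$ and $\operatorname{Tr}S^k\to\tau_k\le C_0\nu^k$, where $C_0=2+18/\rho_W^2$. Likewise,

$$
\Omega_n:=\exp\sum_{k\ge1}R^{2k}\operatorname{Tr}S^k/k
$$

has a limit of at most $(1-R^2\nu)^{-C_0}$. These bounds do not depend on $m$.

### 2. The determinant of the noise

Expand $\chi(z)=\det(I-zX)$ over families of vertex-disjoint directed cycles. Given $U$, different families give orthogonal terms. Hence $\mathbb E[|\chi(z)|^2\mid U]\le\Omega_n$ for $|z|\le R$. So $\max_{|z|\le R_1}|\chi|$ is bounded in probability as $n\to\infty$, uniformly in $m$.

Next, expand $\mathbb E(\operatorname{Tr}X^k)^2$ over pairs of closed walks. Every directed edge must be used at least twice. A shape with $v$ vertices and $e$ distinct edges contributes $O(n^{v-e})$. Every vertex has an incoming and an outgoing edge, so only disjoint unions of cycles survive as $n\to\infty$.

Consider a cycle of length $d$ traversed $j\ge2$ times in total. Every $L^q$ norm of $w\cdot w'$ is $O(\sqrt m)$, so by Hölder's inequality the cycle contributes a factor $O\big((K^{1-j}m^{j/2})^d\big)$. This is bounded for $j=2$, and it vanishes as $m\to\infty$ for $j\ge3$.

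Two cases remain. Either both walks traverse one cycle once, or each traverses its own cycle twice. Therefore

$$
\limsup_m\limsup_n\mathbb E(\operatorname{Tr}X^k)^2\le k\tau_k+\tau_{k/2}^2\le(kC_0+C_0^2)\nu^k,
$$

where $\tau_{k/2}=0$ for odd $k$.

Put $\ell_J(z)=\sum_{k\le J}z^k\operatorname{Tr}X^k/k$. By Markov's inequality, there is a constant $B$, independent of $J$, with the following property. For each $J$, for large $m$ and then large $n$, both $|\chi|$ and $|\ell_J|$ are at most $B$ on $|z|\le R_1$ with probability at least $1-\delta/2$.

Since $\chi e^{\ell_J}=1+O(z^{J+1})$, the Schwarz lemma gives

$$
|\chi e^{\ell_J}-1|\le(Be^B+1)(R_2/R_1)^{J+1}\qquad\text{for }|z|\le R_2 .
$$

Choose $J$ to make this at most $1/2$. Then $|\chi|\ge e^{-B}/2$ on $|z|\le R_2$. From now on we fix such a large $m$ and work on this event.

### 3. The resolvent of the noise

The $(i,j)$ entry of $\operatorname{adj}(I-zX)$ is a sum over a self-avoiding path from $i$ to $j$ together with a family of disjoint cycles avoiding it. For fixed $i$, the edge set of a term determines both $j$ and the term. All these terms are therefore orthogonal given $U$. For $|z|\le R$,

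$$
\mathbb E\big[\|\operatorname{adj}(I-zX)\,U\|_F^2\mid U\big]\le\Omega_n\sum_{ij}\big[(I-R^2S)^{-1}\big]_{ij}|w_j|^2=O_P(n).
$$

Divide by $|\chi|^2$ and average over the circle $|z|=R_2$. Parseval's identity gives

$$
\sum_kR_2^{2k}\|X^kU\|_F^2=O_P(n). \tag{B1}
$$

### 4. Restoring the mean

For fixed $k$, the entries of $G^kU$ have fourth moments bounded in $n$. Indeed, four walks from one vertex that visit $v$ other vertices use at least $v$ distinct edges. Appendix A and Eq. (9) therefore give

$$
(G^kU)^\top G^lU/n\to V_{\min(k,l)}\Lambda^{k+l}. \tag{B2}
$$

In particular $U^\top G^kU/n\to\Lambda^k$. Expanding $X=G-U\Lambda U^\top/n$ then gives $U^\top X^kU/n\to0$ for $k\ge1$. By Eq. (B1),

$$
\Gamma(z):=U^\top(I-zX)^{-1}U/n\to I
$$

uniformly on $|z|\le R_3$. Now use the identities

$$
\det(I-zG)=\chi(z)\det(I-z\Lambda\Gamma),\qquad (I-zG)^{-1}U=(I-zX)^{-1}U\,(I-z\Lambda\Gamma)^{-1}.
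$$

Since $R_3s<1$, the first shows that $G$ has spectral radius below $1/R_3$. The second gives $\sum_kR_3^{2k}\|G^kU\|_F^2=O_P(n)$.

The steady states are the even and odd parts of the Neumann series $\sum_kG^kU$, and we have just bounded its tails uniformly. We may therefore sum Eq. (B2) term by term. The $m\times m$ Gram matrices of the steady-state responses converge to those in Theorem 1. This proves the claim for all odors at once. ∎

## Appendix C: The limit of many glomeruli

Write $T_\Psi$ for the integral operator on $L^2(w)$ with kernel $\Psi$. Let $\Pi$ be the projection onto linear functions of $w$.

### 1. Two operator estimates

We claim that, in operator norm,

$$
\|T_{\Psi_m^2-\sigma^2}\|\to0,\qquad \|\sqrt m\,T_{\Psi_m}-\psi_1\Pi\|\to0. \tag{C1}
$$

Let $\phi$ have polynomial growth, finitely many discontinuities and $\mathbb E\phi(N)=0$. Then

$$
\|T_{\phi(\zeta)}\|^4\le\operatorname{Tr}T_{\phi(\zeta)}^4=\mathbb E\,\phi(\zeta_{12})\phi(\zeta_{23})\phi(\zeta_{34})\phi(\zeta_{41})\to0, \tag{C2}
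$$

because the four overlaps have bounded moments and converge to independent Gaussians. Taking $\phi=\psi^2-\sigma^2$ and using the $L^4$ assumption proves the first claim.

For the second, we first show that any kernel depending only on $|w|,|w'|,w\cdot w'$, and odd in the last, satisfies

$$
\|T_\Psi\|\le\|\Psi\|_2/\sqrt m. \tag{C3}
$$

Split $L^2(w)$ into spaces $L_Y$ of functions that are odd in the coordinates in $Y\subseteq\{1,\dots,m\}$ and even in the others. The operator preserves each space and vanishes on $L_\emptyset$.

If $0<|Y|<m$, permutations give at least $m$ equivalent blocks. Their squared Hilbert–Schmidt norms sum to at most $\|\Psi\|_2^2$, which gives the bound on $L_Y$.

If $|Y|=m$, the functions are supported where all coordinates are nonzero. There the law of $w$ is isotropic Gaussian. The operator restricted to this event commutes with orthogonal transformations and annihilates radial functions. Its nonzero singular values thus have multiplicity at least $m$. This proves Eq. (C3).

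By Eq. (C3) and the central limit theorem, it now suffices to treat $\Psi_m=\psi(\zeta)$ with $\psi$ odd, smooth and compactly supported.

On $L_Y$ with $|Y|\ge2$, antisymmetrize the kernel in two coordinates $k,l\in Y$. The result is at most $\|\psi''\|_\infty|w_kw_k'w_lw_l'|/m$ in absolute value, so the block has norm $O(1/m)$.

On $L_{\{k\}}$, antisymmetrizing in coordinate $k$ gives $m^{-1/2}w_kw_k'\,\psi'(\zeta^{(k)})$, with an $L^2$ error $O(1/m)$. Here $\zeta^{(k)}$ omits coordinate $k$. Apply Eq. (C2) to the other coordinates, with $\phi=\psi'-\psi_1$, noting that $\mathbb E\psi'(N)=\psi_1$. This proves Eq. (C1).

### 2. Discrete neuron models

Since $\max_k|\hat x_k|\to0$, the variable $h=w\cdot\hat x$ becomes standard Gaussian. For smooth compactly supported $\phi$, Taylor expansion gives

$$
\mathbb E\,w_k\phi(h)=\hat x_k\,\mathbb E\phi'(h)+O(\hat x_k^2).
$$

Because $\sum_k\hat x_k^4\to0$, it follows that

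$$
\big\|\Pi\phi(h)-\mathbb E[N\phi(N)]\,h\big\|\to0. \tag{C4}
$$

By approximation, this holds for all bounded continuous $\phi$.

We prove the following by induction on $t$. Take any bounded continuous function of $h$ and of the root's inputs before time $t$, in both stimulus conditions. Its conditional expectation given $w$ differs by $o_P(1)$ from the corresponding conditional expectation given $h$ in the model (14). The case $t=0$ is trivial.

Let $f$ list the rates $p$ and $c$ up to time $t$. By the induction hypothesis, $\mathbb E[f\mid w]$ is within $o(1)$ in $L^2$ of a fixed bounded continuous function of $h$. The moments $\mathbb Ehf$ and $\mathbb Eff^\top$ converge to their values in the model (14).

Given $w$, the vector $\mathcal Gf$ of all inputs up to time $t$ is a Poisson sum. Let primes refer to one child. Then:

- Its mean is $\sqrt K\,T_{\Psi_m}\mathbb E[f\mid w]=s\,\mathbb E[hf]\,h+o_P(1)$, by Eqs. (C1) and (C4).
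- Its covariance is $\mathbb E'[\Psi_m(w,w')^2f'f'^\top]=\sigma^2\,\mathbb Eff^\top+o_P(1)$, by Eq. (C1).
- The remainder in its log characteristic function is $O(K^{-1/2}\,\mathbb E'|\Psi_m|^3)=o_P(1)$.

Its conditional law is thus asymptotically the Gaussian law prescribed by Eq. (14). This completes the induction.

### 3. Continuous time

The same mean and covariance formulas give, on the tree,

$$
\|\mathcal Gf\|^2\le C\|f\|^2+o_m(1)\,\|f\|_\infty^2,
$$

with $C$ independent of $m$. Solutions of Eq. (7) have rates bounded by $1$ and time derivatives bounded by $2$.

By Gronwall's inequality, the Euler scheme with step $\Delta\le1$ has $L^2$ error at most $C_t(\Delta+o_m(1))$ at time $t$. In the model (14), its error is at most $C_t\Delta$. Letting $m\to\infty$ and then $\Delta\to0$ proves convergence of $\|p\|$, $\|c\|$ and $\langle p,c\rangle$.

## Appendix D: Properties of the tridiagonal matrix

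Write $\kappa$ for $\tilde\kappa$, and put $\alpha=\sqrt\kappa/(1+\kappa)$. Let $v$ be the positive eigenvector of $H$ for $A=A_L(\kappa)$. Define

$$
d_0=\frac\kappa{1+\kappa},\qquad d_k=\frac{H_{k-1,k}\,v_{k-1}}{Av_k}\quad(1\le k\le L).
$$

The eigenvalue equations give $d_L=1$ and $(1-d_k)d_{k+1}=\alpha^2/A^2$ for $0\le k<L$. For $k=0$, this uses $d_1=H_{01}^2/A^2$.

The numbers $\mu_t=(1+\kappa)d_{L-t}-\kappa$ therefore satisfy Eq. (16), with $\mu_0=1$, $\mu_L=0$ and $\mu_t>-\kappa$. They are iterates of the increasing map $\mu\mapsto1-\kappa/[A^2(\kappa+\mu)]$. Hence they are monotone and lie in $[0,1]$.

The induction in Section III B needs only the inequality $\kappa/(\kappa+\mu_t)\le A^2(1-\mu_{t+1})$. This remains true if $\kappa$ is lowered while $A$ and the $\mu_t$ are kept. So $A_L(\kappa)$ bounds the optimum at every smaller $\kappa$, which proves monotonicity in $\kappa$. Monotonicity in $L$ follows by taking principal submatrices. Also $A_1=H_{01}=a^\dagger$.

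For $\kappa\le1$ we have $\alpha\le H_{01}\le\sqrt2\,\alpha$. The positive vector $u=(2^{-1/2},1,\dots,1)$ then satisfies $Hu\le2\alpha u$ entrywise, so $A_L\le2\alpha$. Comparison with the matrix whose off-diagonal entries all equal $\alpha$ gives

$$
2\alpha\cos\frac\pi{L+2}\le A_L\le2\alpha .
$$

Thus $A_L\to2\alpha=a_{\max}$. For $\kappa>1$, monotonicity gives $1\ge A_L(\kappa)\ge A_L(1)\to1$. This proves part 2 of Theorem 3.

Finally, $H_{01}/\alpha\to1$ as $\kappa\to0$, which gives the second formula in Eq. (13). At $\kappa=1$, the positive eigenvector is $v_0=2^{-1/2}$ and $v_k=\cos\frac{k\pi}{2L+2}$ for $k\ge1$, which gives the first. ∎
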